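# A ONE-INSTANCE PROOF OF THE MINIMAX RATE FOR CORRUPTED CHAIN-OF-THOUGHT SUPERVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning one of $N$ deterministic autoregressive models from corrupted chain-of-thought (CoT) traces takes $\Theta\big(\log(N/\delta)/(\epsilon\Gamma)\big)$ examples in the worst case, where $\Gamma$ measures how distinguishable two traces remain after corruption. Anonymous (2026) proved this with two lower-bound constructions, using Assouad's lemma for $\log N$ and a two-point test for $\log(1/\delta)$. We replace both by one construction and one application of Jensen's inequality. The $j$-th model repeats the $j$-th letter of a random prompt. The mixed moments of the resulting likelihood ratios can be computed exactly, and they yield $\log(N/\delta)$ as a single term. The proof is self-contained and covers arbitrary identifiable known channels, unknown Huber channels, final-answer supervision, and randomized improper learners. It gives explicit constants on a larger parameter range.

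## 1 INTRODUCTION

CoT supervision shows the learner every token of a teacher's computation (Joshi et al., 2025). Anonymous (2026), cited below as A26, determined how many examples are needed when these tokens pass through a noisy channel. The upper bound is a union bound: the failure probability is at most $Ne^{-n\epsilon\Gamma}$. Most of the work is in the lower bound, which treats the factor $N$ and the exponential decay on different hard instances. This suggests a question:

*Can one calculation show that both parts of the union bound are necessary?*

It can, with a different hard class. A26 index their models by the vertices of a cube and their prompts by its coordinates. We index models by coordinates and prompts by vertices. Any two models are then far apart, and their outputs on a uniformly random vertex are independent.

**Contributions.**

- We prove that every learner fails with probability at least $(N-1)/(4e^{10n\epsilon\Gamma}+2N-4)$ on one explicit class of size $N$. Solving for $n$ gives the entire lower bound. The argument uses no testing lemma, total variation, entropy, or decoding of the learner's output.
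- We recover the main theorem of A26 (their Theorem 5.2), together with their Theorems 4.1, 4.2 and 5.1. The upper-bound argument is theirs. We only write it once for all three estimators.

## 2 RELATED WORK

**PAC lower bounds.** The closest work is A26, which contains the only earlier proof of the theorem that we know. We retain its use of two constant trajectories and of the pair-swap channel. Placing most of the probability on an uninformative prompt is classical (Ehrenfeucht et al., 1989), and Gentile & Helmbold (1998) give information-theoretic bounds for noisy labels. The complexity and confidence terms are usually proved separately, as in the short proof of Arunachalam & de Wolf (2018) and the general framework of Ma et al. (2024). Coordinate projections are a known source of hard instances; see Golovnev et al. (2019) for their use in noiseless semi-supervised learning.

**Random codes and Bayes error.** On uniform prompts, coordinate projections form a random code in the sense of Shannon (1948). Our pointwise inequality (9) is the quadratic-entropy bound on Bayes error (Cover & Hart, 1967; Vajda, 1968), which we reprove in one line. Santhi & Vardy (2006) combine a companion inequality with Jensen's inequality to obtain a converse for random codes. For fixed $N$, their bound becomes vacuous as $n$ grows, so it gives no confidence term.

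Our Jensen step adapts an idea of Yassaee et al. (2013). They prove achievability by bounding the diagonal terms $L_j^2/\sum_m L_m$ from below in expectation, where the $L_j$ are likelihood ratios. We bound the off-diagonal terms $L_jL_k/\sum_m L_m$ and obtain a converse.

## 3 PROBLEM SETTING

We use the model of A26.

**Notation.** The vocabulary $\Sigma$ is finite with $|\Sigma|\ge2$, and $\lambda$ is the empty string. Prompts $x_1,\dots,x_n$ are drawn independently from a distribution $\mu$ on $\mathcal X\subseteq\Sigma^\star$. The $j$-th letter of a prompt $x$ is $x[j]$. Logarithms are natural, and $0^0=1$.

**Deterministic autoregressive models.** Running a model $\pi:\mathcal X\times\Sigma^{<T}\to\Sigma$ for $T$ steps on its own outputs produces a rollout $R_\pi(x)\in\Sigma^T$. Its last token is the final answer. A finite class $\Pi$ thus induces a class $\Pi_{1:T}$ of rollout maps and a class $\Pi_T$ of answer maps.

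**Assumption 3.1** (Realizability). *The teacher belongs to $\Pi$. Its rollout map is $R^\star$ and its answer map is $h^\star$.*

**Setting A: Final answers.** Fix $\alpha\in[0,1/2)$. Each prompt $x$ is labeled independently by a draw from $(1-\alpha)\delta_{h^\star(x)}+\alpha Q(\cdot\mid x)$, where the kernel $Q$ is unknown. The error of a predictor $h$ is $\Pr_{X\sim\mu}(h(X)\ne h^\star(X))$.

**Setting B: Full traces.** Each prompt $x$ is labeled independently by $z\in\Sigma^T$ with probability $\prod_t M(R^\star_t(x),z_t)$, where $M$ is a row-stochastic matrix. In the *known-channel regime*, the learner is given $M$. In the *unknown Huber regime*, $M=(1-\alpha)I+\alpha C$ with $\alpha\in[0,1/2)$ and an unknown row-stochastic $C$. The error of $g:\mathcal X\to\Sigma^T$ is $D(g,R^\star)$, for the pseudometric

$$D(g,g'):=\mathbb E_{X\sim\mu}\,d_{\rm tok}(g(X),g'(X)),\qquad d_{\rm tok}(u,v):=\frac1T\sum_{t=1}^T\mathbf 1\{u_t\ne v_t\}.$$

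**Minimax PAC criterion.** A learner *fails* if its output has error greater than $\epsilon$. Learners may be randomized and improper. The sample complexity of a class is the least $n$ for which some learner fails with probability at most $\delta$, whatever the prompt distribution, the teacher, and the unknown $Q$ or $C$. Its supremum over all prompt spaces and all induced classes of size at most $N$ is denoted by $n^\star_{\rm FA}$, $n^\star_{\rm known}$ or $n^\star_{\rm unknown}$, according to the regime.

## 4 WARM-UP: FINAL-ANSWER LEARNING UNDER HUBER CONTAMINATION

Put $q_\alpha:=2\sqrt{\alpha(1-\alpha)}$ and $\gamma_\alpha:=1-q_\alpha$. Empirical risk minimization (ERM) returns a member of $\Pi_T$ that disagrees with the fewest observed answers.

**Theorem 4.1** (Final-answer rate). *For all $n\ge1$ and $\epsilon\in(0,1)$, ERM fails with probability at most $|\Pi_T|(1-\epsilon\gamma_\alpha)^n$. For $N\ge2$, $\epsilon\in(0,1/5]$ and $\delta\in(0,1/4]$,*

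$$\frac{\log(N/(8\delta))}{10\,\epsilon\gamma_\alpha}\le n^\star_{\rm FA}\le\left\lceil\frac{\log(N/\delta)}{\epsilon\gamma_\alpha}\right\rceil .$$

Appendix B derives this as the one-token case of Section 5. That case already shows why the new instance is convenient. Let $x$ be uniform on $\{\pm1\}^N$, let model $j$ answer $x[j]$, and let contamination flip the answer. Relative to a label $z$ drawn by a fair coin, model $j$ has likelihood ratio

$$1+(1-2\alpha)\,x[j]\,z .$$

In a product of such ratios, any model that appears exactly once averages out, because its letter $x[j]$ is an independent fair sign. The same cancellation holds for every channel and horizon.

## 5 FULL-COT LEARNING UNDER TOKEN CORRUPTION

### 5.1 ESTIMATORS AND UPPER BOUNDS

**Known channel.** Define

$$\mathrm{BC}_M(a,b):=\sum_{z\in\Sigma}\sqrt{M(a,z)M(b,z)},\qquad \rho_M:=\max_{a\ne b}\mathrm{BC}_M(a,b),\qquad \Gamma_{M,T}:=1-\rho_M^T,$$

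and assume $\rho_M<1$. Maximum likelihood maximizes $\prod_{i,t}M(g_t(x_i),z_{i,t})$ over $g\in\Pi_{1:T}$.

**Unknown Huber channel.** Define $\Gamma_{\alpha,T}:=1-q_\alpha^T$. Tokenwise ERM minimizes $\sum_i d_{\rm tok}(g(x_i),z_i)$ over $g\in\Pi_{1:T}$, which requires no knowledge of $C$ or $\alpha$. Both estimators may break ties arbitrarily.

**Theorem 5.1** (Upper bounds; A26). *For all $n\ge1$ and $\epsilon\in(0,1)$, the failure probability is at most $|\Pi_{1:T}|(1-\epsilon\Gamma)^n$ for*

(i) *maximum likelihood under a known channel, with $\Gamma=\Gamma_{M,T}$;*

(ii) *tokenwise ERM under any Huber channel of level $\alpha$, with $\Gamma=\Gamma_{\alpha,T}$.*

### 5.2 MATCHING MINIMAX RATES

**Theorem 5.2** (Main theorem). *Let $(n^\star,\Gamma)$ be either $(n^\star_{\rm known},\Gamma_{M,T})$ with $\rho_M<1$, or $(n^\star_{\rm unknown},\Gamma_{\alpha,T})$ with $\alpha\in[0,1/2)$. For all $T\ge1$, $N\ge2$, $\epsilon\in(0,1/5]$ and $\delta\in(0,1/4]$,*

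$$\frac{\log(N/(8\delta))}{10\,\epsilon\Gamma}\le n^\star\le\left\lceil\frac{\log(N/\delta)}{\epsilon\Gamma}\right\rceil. \tag{1}$$

*In particular, for $N\ge4$,*

$$\frac1{40}\cdot\frac{\log N+\log(1/\delta)}{\epsilon\Gamma}\le n^\star\le 2\cdot\frac{\log N+\log(1/\delta)}{\epsilon\Gamma}. \tag{2}$$

Theorem 5.2 of A26 is (2) with unspecified universal constants, for $\epsilon<1/64$ and sufficiently small $\delta$. All of our lower bounds follow from the next statement.

**Proposition 5.3** (One hard instance). *Fix a channel $M$ and tokens $a\ne b$, and put $\Gamma:=1-\mathrm{BC}_M(a,b)^T$. For $N\ge2$ and $\epsilon\in(0,1/5]$, there are $N$ models and a prompt distribution with the following property. Every learner that uses $n$ examples, even if it knows $M$, fails on one of these teachers with probability at least*

$$\frac{N-1}{4e^{10n\epsilon\Gamma}+2N-4}. \tag{3}$$

Appendix A proves all three statements.

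**Remark 5.4** (Where the confidence term comes from). *Second moments of individual likelihood ratios cannot give (3). For instance, $N$ laws with disjoint supports can be identified without error, although their likelihood ratios against their average have second moment only $N$. Our instance also satisfies $\mathbb E[L_jL_k]=1$ for $j\neq k$. This forces the laws to overlap at every sample size, and a third moment measures the overlap.*

## 6 CONCLUSION

For models that copy one letter of a random prompt, a single moment calculation shows that both the class-size term and the confidence term are necessary. It replaces the two constructions of A26, along with Assouad's lemma, the two-point bound, the comparison of total variation with Bhattacharyya overlap, and the passage from expected error to failure probability. The instance has more prompts than theirs, which the worst-case definition permits. Like their theorem, the result concerns the hardest class of a given size.

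## A PROOFS FOR SECTION 5

### A.1 PROOF OF THEOREM 5.1

Both estimators maximize a score $\Lambda(g)=\prod_{i,t}w(g_t(x_i),z_{i,t})$ with the following property. If the clean token at position $t$ is $a$, then $w(a,Z_t)>0$ almost surely, and for every $b\ne a$,

$$\mathbb E\left[\sqrt{w(b,Z_t)/w(a,Z_t)}\ \middle|\ X\right]\le r,\qquad\text{where }\Gamma=1-r^T. \tag{4}$$

For (i), take $w=M$. The expectation equals $\mathrm{BC}_M(a,b)\le\rho_M$.

For (ii), put $s=\sqrt{\alpha/(1-\alpha)}<1$, and take $w(a,z)=1$ if $z=a$ and $w(a,z)=s^2$ otherwise. The score is nonincreasing in the number of disagreements, so every ERM maximizes it. The square root in (4) equals $s$ on an uncontaminated token and is at most $1/s$ on a contaminated one. Its mean is therefore at most $(1-\alpha)s+\alpha/s=q_\alpha$. If $\alpha=0$, no token is contaminated and the mean is $0=q_0$.

Now fix $g$ with $D(g,R^\star)>\epsilon$, and write $d(X)=d_{\rm tok}(g(X),R^\star(X))$. Markov's inequality, independence, (4), and the convexity bound $(1-\Gamma)^d\le1-\Gamma d$ for $d\in[0,1]$ give

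$$\Pr\big(\Lambda(g)\ge\Lambda(R^\star)\big)\le\mathbb E\sqrt{\Lambda(g)/\Lambda(R^\star)}\le\big(\mathbb E\,r^{Td(X)}\big)^n\le(1-\epsilon\Gamma)^n .$$

A union bound over such $g$ completes the proof. □

### A.2 PROOF OF PROPOSITION 5.3

**The instance.** Rename the tokens $a,b$ as $+1,-1$. With probability $5\epsilon$ the prompt is uniform on $\{\pm1\}^N$, and otherwise it is $\lambda$. At every step, model $j$ outputs $x[j]$ on a nonempty prompt $x$, and $+1$ on $\lambda$. Any two of the $N$ rollout maps are at distance $5\epsilon/2>2\epsilon$. Let $F_j$ be the indicator that the learner's output is farther than $\epsilon$ from the rollout map of model $j$. By the triangle inequality,

$$F_j+F_k\ge1\qquad(j\ne k). \tag{5}$$

**The likelihood ratios.** Let $U_\pm$ be the law of the corrupted version of the constant trajectory $(\pm1,\dots,\pm1)$. Write $U_\pm=(1\pm f)W$, where $W=(U_++U_-)/2$ and $f:\Sigma^T\to[-1,1]$. Since $U_\pm$ are product laws and $\sqrt{1-u}\le1-u/2$,

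$$1-\Gamma=\sum_{z\in\Sigma^T}\sqrt{U_+(z)U_-(z)}=\mathbb E_W\sqrt{1-f^2}\le1-\tfrac12\,\mathbb E_Wf^2 . \tag{6}$$

Let $\mathbb E$ refer to running the learner on $n$ independent *reference* examples. These have the same prompt distribution, but the trace is drawn from $W$ on every nonempty prompt, and from $U_+$ on $\lambda$. Relative to a reference example, an example from teacher $j$ has density

$$\ell_j(x,z)=1+x[j]f(z)\quad(x\ne\lambda),\qquad \ell_j(\lambda,z)=1 .$$

The whole sample has density $L_j=\prod_i\ell_j(x_i,z_i)$, so the failure probability under teacher $j$ is $\mathbb E[F_jL_j]$.

In a reference example with a nonempty prompt, the letters are independent fair signs, independent of $z$. Averaging over $x[j]$ turns $\ell_j$ into $1$ and $\ell_j^2$ into $1+f(z)^2$. Hence, for distinct $j,k,m$,

$$\mathbb E[L_jL_k]=\mathbb E[L_jL_kL_m]=1,\qquad \mathbb E[L_j^2L_k]=K:=\big(1+5\epsilon\,\mathbb E_Wf^2\big)^n\le e^{10n\epsilon\Gamma}, \tag{7}$$

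where the last inequality uses (6).

**Jensen's inequality.** Let $S=\sum_mL_m$, and interpret $0/0$ as $0$. For $j\ne k$, equation (7) says that $L_jL_k$ is a probability density under which $S$ has mean $2K+N-2$. By convexity of $s\mapsto 1/s$,

$$\mathbb E\,\frac{L_jL_k}{S}\ge\frac1{2K+N-2}. \tag{8}$$

On the other hand, (5) gives the pointwise inequality

$$S\sum_jF_jL_j\ \ge\ \sum_{j<k}(F_j+F_k)L_jL_k\ \ge\ \sum_{j<k}L_jL_k . \tag{9}$$

Divide by $NS$, take expectations, and apply (8):

$$\frac1N\sum_j\mathbb E[F_jL_j]\ \ge\ \frac1N\binom N2\frac1{2K+N-2}=\frac{N-1}{4K+2N-4}.$$

Some teacher has failure probability at least this average, which proves (3). □

### A.3 PROOF OF THEOREM 5.2

The upper bound in (1) follows from Theorem 5.1 and $1-u\le e^{-u}$.

For the lower bound with a known channel, apply Proposition 5.3 to a pair $a,b$ attaining $\rho_M$. In the Huber regime, apply it to the channel whose matrix $C$ swaps two tokens $a,b$ and fixes all others. This pair has $\mathrm{BC}_M(a,b)=q_\alpha$. In either case, a learner that fails with probability at most $\delta\le1/4$ on every teacher must satisfy

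$$4\delta\,e^{10n\epsilon\Gamma}\ \ge\ N-1-\delta(2N-4)\ \ge\ N/2 .$$

Taking logarithms proves (1).

If $N\ge4$, then $N/\delta\ge16$, so $\log(N/(8\delta))\ge\frac14\log(N/\delta)$. Together with $\lceil y\rceil\le2y$ for $y\ge1$, this gives (2). □

## B PROOF FOR SECTION 4

Regard $\Pi_T$ as a class of one-token trajectories, and note that $\Gamma_{\alpha,1}=\gamma_\alpha$. The verification of (4) for ERM conditions on the prompt and assumes nothing about the law of a contaminated token. It therefore permits a prompt-dependent $Q$, and Appendix A.1 gives both upper bounds in Theorem 4.1.

For the lower bound, the models of Appendix A.2 have the same final answers at every horizon. Choose $Q(\cdot\mid x)$ to be the point mass at $-h^\star(x)$. The observations and the error are then those of Proposition 5.3 with one token and the swap channel, so the calculation in Appendix A.3 applies with $\Gamma=\gamma_\alpha$. The hard class has exactly $N$ members. In particular, the case $N=2$ shows that two models already force the $\log(1/\delta)$ term. □
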